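# An inverse square root law for the worst-case loading margin of well-damped multi-converter networks with mixed R/X ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study islanded networks of at most $n$ identical DC/AC converters under matching control, with full filter and line dynamics. We assume an inductive-type phase condition on the impedances, a finite catalogue of RL lines with at least two R/X ratios, a fixed and sufficiently large degree bound, and strong DC-side damping. We prove that the largest line current that guarantees local stability on every such network is of order exactly $n^{-1/2}$. The upper bound comes from steady states that approach the no-load state at every bus, yet have a positive real eigenvalue however large the damping is. The lower bound follows from a stability condition on the left null vector of the Jacobian. On radial networks, the same condition gives a margin independent of $n$.

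## I. INTRODUCTION

Renewable generation replaces a few large machines by many small converters. A grid of this kind cannot be re-analyzed whenever a unit is connected or redispatched. One therefore looks for stability conditions that each converter can check from its own parameters and operating point.

*Literature review:* Jouini and Sun [1] consider the full-order model of identical converters under the matching control [2], connected by identical lossy lines. They show that a circle of steady states is locally asymptotically stable if the Jacobian has a simple zero eigenvalue and is otherwise stable. They propose converter-wise conditions for this property, and expect analogous conditions for heterogeneous lines [1, Remark 1, Sec. V-C].

Local conditions for loaded lossy networks are known when voltage magnitudes are fixed [3], [4], and when the voltage droop is adapted to a common R/X ratio [5]. The plug-and-play certificates of [6] allow a range of ratios and any topology, and leave their dependence on the operating point for further research. That dependence is studied in [7]. In [8], network-wide low-frequency conditions are argued to hold at typical operating points. These works do not determine how much load can be guaranteed when lines are mixed and the network is large.

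*Contributions:* We address two questions.

i) Does a sufficiently light load, together with sufficient damping, guarantee synchronization on networks of every size?

ii) If not, how does the admissible load scale with the size?

Under the phase condition in Assumption 1, two R/X ratios suffice for a negative answer to the first question. We construct networks of bounded degree with unstable steady states whose line currents and voltage deviations are $O(n^{-1/2})$. The instability holds for all gains that satisfy an explicit lower bound on the damping, although these gains stabilize the no-load state of every network.

For the second question, we show that under bounded degree and strong damping, a steady state is stable whenever the sum of its squared line currents is below a size-independent constant. The exponent $1/2$ is therefore sharp. On trees it suffices that each current is small.

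We borrow three ideas. Passive networks of two kinds of elements can have voltage gain above one [9]. Left null vectors are standard weights in directed consensus [10]. The logarithmic gradient of a stationary density can be bounded by the $L^2$ norm of the drift [11].

*Paper organization:* Section II gives the model and Section III describes its steady states. Section IV proves the stability conditions and Section V constructs the unstable networks. Section VI combines them.

*Notation:* We identify $dq$ signals with complex numbers and write $j=\sqrt{-1}$. For $x\in\mathbb C^n$, regarded as a real vector, $x=x^\rho+jx^\theta$. On an edge $e=kl$ we set $x_e=x_{kl}=x_k-x_l$. For scalars, $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. We write $a\lesssim b$ or $a=O(b)$ for bounds up to a constant factor. These constants never depend on the gains or on the network size.

## II. POWER SYSTEM MODEL WITH MATCHING CONTROL AND MIXED LINES

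### A. Multi-converter dynamics

Each bus of a connected simple graph with incidence matrix $\mathcal B$ carries one converter. After a constant shift of the angles, the model of [1] with line-dependent parameters is

$$
\begin{aligned}
\dot\gamma_k&=\eta(v_{dc,k}-v_{dc}^*),\\
C_{dc}\dot v_{dc,k}&=-K_p(v_{dc,k}-v_{dc}^*)-\tfrac\mu2\operatorname{Re}(e^{-j\gamma_k}i_k)+u_k,\\
L\dot i_k&=-Z_Ri_k+\hat v_k-v_k,\qquad \hat v_k=\tfrac\mu2v_{dc,k}e^{j\gamma_k},\\
C\dot v_k&=-Z_Cv_k+i_k-\iota_k,\qquad \iota=\mathcal BI,\\
L_e\dot I_e&=-Z_eI_e+v_k-v_l,\qquad e=kl.
\end{aligned}\tag{1}
$$

Here $Z_R=R+j\omega^*L$, $Z_C=G+j\omega^*C$ and $Z_e=R_e+j\omega^*L_e$. All parameters are positive, and the lines come from a fixed finite catalogue. We call $\eta,K_p,C_{dc}$ the *gains* and the other parameters the *circuit data*.

A *steady state* is an equilibrium of (1) for some constant input $u$. Steady states do not depend on the gains. By rotational invariance, their Jacobian has a zero eigenvalue. We call a steady state *stable* if this eigenvalue is algebraically simple and all others have negative real part. Its rotation orbit is then locally asymptotically stable [1, Thm. IV.3].

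Set $\xi=\mu^2v_{dc}^*/4$, $d=1+Z_RZ_C\ne0$, and

$$
E=\frac{\mu v_{dc}^*}{2|d|},\qquad Z=\frac{Z_R}{\bar d}=R_o+jX_o,\qquad y_e=\frac{\bar d}{d\,Z_e}=g_e-jb_e .
$$

**Assumption 1.** $X_o>0$, and every line type satisfies $b_e>0$ and $\operatorname{Re}(Zy_e)>0$.

This assumption is in force throughout. It holds whenever $|Z_RZ_C|$ is small enough. Note that two line types have different ratios $R_e/L_e$ exactly when they have different ratios $g_e/b_e$.

Write the last three equations of (1) as $\mathbf M\dot z=-\mathbf Zz+\mathbf B\hat v$. Then $\mathbf M=\operatorname{diag}(L,C,L_e)$, and the Hermitian part of $\mathbf Z$ is $\mathbf R=\operatorname{diag}(R,G,R_e)$. The admittance $Y(s)=\mathbf B^\top(s\mathbf M+\mathbf Z)^{-1}\mathbf B$ is symmetric. With $T=\max\{L/R,\,C/G,\,\max_eL_e/R_e\}$, we have

$$
Y(s)+Y(s)^*\succeq0,\qquad \|Y'(s)\|\le T/R\qquad(\operatorname{Re}s\ge0).\tag{2}
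$$

Indeed, $z=(s\mathbf M+\mathbf Z)^{-1}\mathbf B\hat v$ satisfies $z^*\mathbf Rz\le\operatorname{Re}(z^*\mathbf B\hat v)$, hence $z^*\mathbf Rz\le|\hat v|^2/R$. The same holds for the adjoint circuit, and $\mathbf M\preceq T\mathbf R$.

All results on (1) use the damping condition

$$
K_p\ge 2\xi\eta T/R.\tag{3}
$$

### B. Weighted networks

In a *weighted network*, bus $k$ has a positive integer rating $n_k$. Branch $e$ has a positive multiplicity $m_e$, divisible by the ratings of both its ends. The dynamics are (1) with $\iota_k=n_k^{-1}\sum_e\mathcal B_{ke}m_eI_e$. The degree of $k$ is $\sum_{e\ni k}m_e/n_k$. Ordinary networks have $n_k=m_e=1$.

**Lemma II.1 (Unfolding).** *Consider a steady state of a connected weighted network of degree at most $D$. There is an ordinary connected network of degree at most $D$, with at most $D\sum_kn_k$ buses, that has a steady state with the same bus and line values. Its Jacobian spectrum contains that of the weighted network, with multiplicities.*

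*Proof.* Replace bus $k$ by $Dn_k$ copies. For $e=kl$, join each copy of $k$ in turn to the next $m_e/n_k$ copies of $l$ in cyclic order. No edge is repeated, since $m_e/n_k\le D$. Each copy of $l$ receives $m_e/n_l$ edges.

Keep one connected component. It contains copies of every bus and branch. The states that agree on copies form an invariant manifold, which carries the weighted dynamics. ∎

## III. CHARACTERIZATION OF LIGHTLY LOADED STEADY STATES

### A. Steady state map in terminal variables

Write $v_k=Ee^{\zeta_k}$ with $\zeta=\rho+j\theta$, and set $\sigma_k=\bar v_k(\bar d/d)\iota_k/E^2$. At a steady state,

$$
\sigma_k=\frac1{n_k}\sum_{e=kl}m_ey_ee^{2\rho_k}\bigl(1-e^{-\zeta_{kl}}\bigr).\tag{4}
$$

Only the principal values $\zeta_{kl}=\log(v_k/v_l)$ are used. The *no-load state* is $\zeta=0$, and its input is denoted by $u^\circ$. Define

$$
|x|_k=|x_k^\rho|+\max_{e\ni k}|x_e|,\qquad \|x\|^2=\sum_em_e|x_e|^2+\sum_kn_k(x_k^\rho)^2 .
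$$

Then $\sum_kn_k|x|_k^2\le4\|x\|^2$. In this section, constants at bus $k$ depend only on the circuit data and the degree of $k$.

We also consider *synchronous states*, in which $v_{dc,k}=v_{dc}^*+\beta$ for all $k$ and all AC signals rotate with frequency offset $\eta\beta$. For these, $Z_e$ is replaced by $Z_e+j\eta\beta L_e$ in (4).

**Lemma III.1 (Steady state map).** *Let $\hat u=v_{dc}^*(u-u^\circ)/E^2$. For small $\iota_k$ and $\beta$, a nonsingular elimination reduces the equations of a synchronous state to $\hat u_k=\Phi(\sigma_k,\beta)$ and $\rho_k=\Psi(\sigma_k,\beta)$, with smooth functions satisfying*

$$
\Phi(\sigma,0)=\operatorname{Re}\sigma+O(|\sigma|^2),\qquad \Psi(\sigma,0)=-\operatorname{Re}(Z\sigma)+O(|\sigma|^2).\tag{5}
$$

*Equivalently, $F_k(\zeta,\beta)=(j-R_o/X_o)\hat u_k$, where*

$$
F_k^\theta=\Phi,\qquad F_k^\rho=(\rho_k-\Psi-R_o\Phi)/X_o .
$$

*Under (3), there are $\kappa>0$ and a real $c=O(1)$ such that*

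$$
q_k:=\partial_\beta F_k|_{\beta=0}=\kappa\bigl(j+c+O(|\zeta|_k)\bigr).\tag{6}
$$

*Proof.* The line and capacitor equations determine $I$ and $i$. For $\beta=0$, the inductor equation becomes $\hat v=dv+Z_R\iota$, that is,

$$
\hat v_k/d=v_k\bigl(1+Z\sigma_ke^{-2\rho_k}\bigr).\tag{7}
$$

Its argument determines $\gamma_k$. Its modulus gives

$$
e^{2\rho}+2\operatorname{Re}(Z\sigma)+|Z\sigma|^2e^{-2\rho}=1 .
$$

Small $\iota$ forces $\rho$ to be small, so the implicit function theorem gives $\Psi$. Since $i=(Z_C\hat v+\iota)/d$, the DC equation gives $\hat u=\operatorname{Re}\sigma+R_o|\sigma|^2e^{-2\rho}$. This proves (5).

The same elimination applies for small $\beta$, and $K_p$ enters only through the term $K_p\beta$ in $u$. Thus $q_k=q^\circ+O((1+\eta)|\zeta|_k)$, with $|q^\circ|\lesssim1+\eta+K_p$.

Let $Y_0$ be the admittance $Y$ of an isolated converter. At $\sigma=0$,

$$
u=K_p\beta+\tfrac{\mu^2}4(v_{dc}^*+\beta)\operatorname{Re}Y_0(j\eta\beta).
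$$

By (2) and (3), $\partial_\beta u\ge K_p/2+\frac{\mu^2}4\operatorname{Re}Y_0(0)\gtrsim1+\eta+K_p$. Take $\kappa=\operatorname{Im}q^\circ$. ∎

### B. Linearization

Let $DF_k$ be the derivative with respect to $\zeta$ at a steady state, and define the real bilinear form

$$
\mathcal A(x,\psi)=\sum_kn_k\langle\psi_k,DF_kx\rangle .
$$

At no load we write $DF_k^0$ and $\mathcal A_0$. By (4) and (5),

$$
\mathcal A_0(x,\psi)=\sum_em_e\bigl[b_e\langle x_e,\psi_e\rangle+g_e(x_e^\rho\psi_e^\theta-x_e^\theta\psi_e^\rho)\bigr]+\frac1{X_o}\sum_kn_kx_k^\rho\psi_k^\rho.\tag{8}
$$

In particular, $\mathcal A_0(x,x)\gtrsim\|x\|^2$ and $\mathcal A_0(x,j\mathbb 1)=0$.

Put $\mathcal E=\mathcal A-\mathcal A_0$. Since $F_k$ depends only on $\rho_k$ and the differences $\zeta_{kl}$,

$$
DF_k(j\mathbb 1)=0,\qquad |(DF_k-DF_k^0)x|\lesssim|\zeta|_k\,|x|_k.\tag{9}
$$

### C. Symmetry and the zero eigenvalue

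We call a nonzero $w$ with $\mathcal A(\cdot,w)=0$ a *price vector*. Every feasible input variation satisfies $\sum_kn_k(w_k^\theta-R_ow_k^\rho/X_o)\,\delta u_k=0$, so $w$ encodes the marginal loss factors.

Fix a bus $A$ and let $V=\{x:x_A^\theta=0\}$. Let $\chi$ be the monic characteristic polynomial of the Jacobian of (1).

**Lemma III.2.** *Suppose that $\mathcal A$ is nondegenerate on $V\times V$. Then there is a unique price vector with $w_A^\theta=1$. Moreover, $\chi'(0)$ equals*

$$
S=\sum_kn_k\langle q_k,w_k\rangle
$$

*times a nonzero factor that depends continuously on the steady state.*

*Proof.* The first claim follows from $\mathcal A(j\mathbb 1,\cdot)=0$.

Let $\mathcal J$ be the Jacobian, $\mathbf p$ the tangent to the rotation orbit, and $\mathbf e$ the differential of $\theta_A$. Then $\mathcal J\mathbf p=0$ and $\mathbf e\mathbf p=1$. The columns of $\operatorname{adj}(-\mathcal J)$ are multiples of $\mathbf p$. Hence

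$$
\chi'(0)=\operatorname{tr}\operatorname{adj}(-\mathcal J)=\mathbf e\operatorname{adj}(-\mathcal J)\,\mathbf p=\det\begin{bmatrix}-\mathcal J&\mathbf p\\-\mathbf e&0\end{bmatrix}.
$$

Up to sign, this matrix linearizes the equations of a synchronous state, with $u$ and $\theta_A$ fixed and the frequency free. The elimination in Lemma III.1 has continuous invertible pivots. It reduces the matrix to the map $(x,\beta)\mapsto DF\,x+q\beta$ on $V\times\mathbb R$. Testing this map against $V$ and against $w$ gives a block triangular matrix with diagonal blocks $\mathcal A|_{V\times V}$ and $S$. ∎

## IV. SUFFICIENT CONDITIONS FOR LOCAL SYNCHRONIZATION

In this section, networks are ordinary and have degree at most $D$. Constants depend on the circuit data and $D$. For small currents, (1) and (7) give $|\zeta|_k\lesssim\max_{e\ni k}|I_e|$.

### A. Preliminaries

We call $w$ *$\delta$-flat* if $p:=w^\theta$ is positive and

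$$
\lambda:=w^\rho/p+j\log p\quad\text{satisfies}\quad\max_k|\lambda|_k\le\delta .
$$

Neighboring prices are then nearly equal, while distant prices may differ by any factor.

**Lemma IV.1.** *Let $\delta$ be small, $\max_e|I_e|\le\delta$ and $t\in[0,1]$. Suppose that $\mathcal A_t=\mathcal A_0+t\mathcal E$ satisfies $\mathcal A_t(\cdot,w)=0$ for a $\delta$-flat $w$. For any $x$, set $\psi_k=x_k^\theta w_k+p_kx_k^\rho$. Then*

$$
\mathcal A_t(x,\psi)=\sum_kp_k\Bigl[\frac{(x_k^\rho)^2}{X_o}+\frac12\sum_{e\ni k}b_e|x_e|^2+O(\delta)|x|_k^2\Bigr].\tag{10}
$$

*In particular, $\mathcal A_t(x,\cdot)=0$ only for $x\in\mathbb Rj\mathbb 1$.*

*Proof.* Let $T_k=(1-t)DF_k^0+tDF_k$ and $x'=x^\theta x^\rho+\frac j2(x^\theta)^2$. For fixed $k$,

$$
x'_l=x_k^\theta x_l-\tfrac j2(x_k^\theta)^2+x^{(k)}_l,\qquad x_l^{(k)}=x_{lk}^\theta x_l^\rho+\tfrac j2(x_{lk}^\theta)^2 .
$$

The identity $\mathcal A_t(x',w)=0$ therefore gives $\sum_kx_k^\theta\langle w_k,T_kx\rangle=-\sum_k\langle w_k,T_kx^{(k)}\rangle$. Since $|x^{(k)}|_k\lesssim|x|_k^2$, flatness and (9) yield

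$$
\mathcal A_t(x,\psi)=\sum_kp_k\bigl[x_k^\rho(DF_k^0x)^\rho-(DF_k^0x^{(k)})^\theta+O(\delta)|x|_k^2\bigr].
$$

The first two terms in the bracket equal $(x_k^\rho)^2/X_o+\sum_{e=kl}Q_{kl}$, where

$$
Q_{kl}=b_ex_k^\rho x_{kl}^\rho+\tfrac12b_e(x_{kl}^\theta)^2-g_e(x_k^\rho+x_l^\rho)x_{kl}^\theta .
$$

Now use $Q_{kl}+Q_{lk}=b_e|x_e|^2$ and $p_l=p_k(1+O(\delta))$. ∎

### B. Stability from flat prices

**Theorem IV.2 (Price condition).** *There are $\delta>0$ and $c_0\ge2\xi T/R$, depending only on the circuit data and $D$, with the following property. If*

$$
K_p\ge c_0\bigl(1+\eta+\sqrt{\eta C_{dc}}\bigr),\tag{11}
$$

*then every steady state with $\max_e|I_e|\le\delta$ and a $\delta$-flat price vector is stable.*

*Proof.* Put $P=p-R_ow^\rho/X_o=p(1+O(\delta))$. We use $\langle a,a'\rangle_P=\sum_kP_k\bar a_ka'_k$, and give each line the weight of one chosen end. We write $\nabla a=(a_e)_e$.

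*Step 1: the static Jacobian.* Let $J=\partial u/\partial\gamma$ be the Jacobian of the steady state map $\gamma\mapsto u$. A real angle variation $a$ induces variations $x$ of $\zeta$, $\sigma'$ of $\sigma$, and $U=v_{dc}^*Ja/E^2$ of $\hat u$. Up to errors $O(\delta)|x|_k$, equations (5) and (7) give

$$
U_k=\operatorname{Re}\sigma'_k,\qquad x_k^\rho=-\operatorname{Re}(Z\sigma'_k),\qquad a_k=x_k^\theta+\operatorname{Im}(Z\sigma'_k).
$$

Hence

$$
a_k=x_k^\theta+(R_ox_k^\rho+|Z|^2U_k)/X_o+O(\delta)|x|_k .
$$

Since $DF_kx=(j-R_o/X_o)U_k$, the left side of (10) with $t=1$ is $\sum_kU_k(P_kx_k^\theta-R_op_kx_k^\rho/X_o)$. Combining these formulas,

$$
\sum_kP_ka_kU_k=\sum_kp_k\Bigl[\frac{|x_k^\rho+ZU_k|^2}{X_o}+\frac12\sum_{e\ni k}b_e|x_e|^2+O(\delta)|x|_k^2\Bigr].\tag{12}
$$

We have $|x^\rho_k+ZU_k|\ge X_o|x_k^\rho|/|Z|$, as well as $|U_k|\lesssim|x|_k$ and $|a_{kl}|\lesssim|x|_k+|x|_l$. Applying (12) to the real and imaginary parts of a complex $a$ gives, for small $\delta$,

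$$
\operatorname{Re}\langle a,Ja\rangle_P\gtrsim X^2,\qquad X^2:=\|Ja\|_P^2+\|\nabla a\|_P^2.\tag{13}
$$

*Step 2: the eigenvalue equation.* Define

$$
\tilde Y(s)=\operatorname{diag}(e^{-j\gamma})\,Y(s)\operatorname{diag}(e^{j\gamma}),\qquad \hat Y(s)=\frac{\tilde Y(s)-\tilde Y(0)}s .
$$

Write $\tilde Y^\sharp(s)=\overline{\tilde Y(\bar s)}$ entrywise, and likewise $\hat Y^\sharp$. Consider an eigenvalue $s$ with $\operatorname{Re}s\ge0$, and let $a$ be the angle part of an eigenvector. Its DC part is $sa/\eta$. The AC circuit is Hurwitz, so $a\ne0$. Eliminating the AC variables gives

$$
\bigl(C_{dc}s^2+K_ps+sW(s)+\eta J\bigr)a=0,\tag{14}
$$

$$
W=\tfrac{\mu^2}8(\tilde Y+\tilde Y^\sharp)+\tfrac{j\eta\xi}2(\hat Y-\hat Y^\sharp).
$$

In the weighted inner product, the Hermitian part of $\mathbf Z$ is $\mathbf R+O(\delta)$. Thus $(s\mathbf M+\mathbf Z)^{-1}$ and its first two derivatives are bounded on $\operatorname{Re}s\ge0$, and

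$$
\|W(s)\|_P\lesssim1+\eta,\qquad\|W(s)-W(0)\|_P\lesssim(1+\eta)|s|.\tag{15}
$$

*Step 3: the skew part of $W(0)$.* We claim that

$$
|\operatorname{Im}\langle a,W(0)a\rangle_P|\lesssim(1+\eta)\|a\|_P\|\nabla a\|_P.\tag{16}
$$

Let $z^1=\mathbf Z^{-1}\mathbf Be^{j\gamma}$ and $z^2=\mathbf Z^{-\top}\mathbf B(Pe^{-j\gamma})$. The entries of $z^1$ are $O(1)$, because $z^1$ is a fixed multiple of the AC steady state.

The entries of $z^2$ at bus $k$ and on its lines are $O(P_k)$. To see this, draw an extra current $\iota'$ from bus $k$ at fixed angles. Then $\sum_lP_lu_l$ changes by $-\frac\mu2\operatorname{Re}(z^2_{v,k}\iota')$. On the other hand, $\iota'$ enters $F$ only through an extra term $O(|\iota'|)$ in $\sigma_k$. Pairing the linearized equations with $w$ shows that the change is $O(P_k|\iota'|)$. This bounds the capacitor entries $z^2_{v,k}$. The filter and line rows of $\mathbf Z^\top$ then bound the other entries.

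For real $a$, let $\mathbf a$ multiply the AC variables of bus $k$ by $a_k$, and those of a line by the value of $a$ at its chosen end. The commutator $[\mathbf Z,\mathbf a]$ involves only differences $a_e$. Consequently,

$$
\mathbf Z^{-1}\mathbf B(ae^{j\gamma})-\mathbf az^1\qquad\text{and}\qquad\mathbf Z^{-\top}\mathbf B(aPe^{-j\gamma})-\mathbf az^2
$$

are $O(\|\nabla a\|_P)$ in the norms with weights $P$ and $1/P$, respectively.

It follows that, for real $a,a'$, the forms $\langle a',\tilde Y(0)a\rangle_P$ and $\langle a',\tilde Y'(0)a\rangle_P$ equal

$$
\sum_kP_ka_ka'_ke^{-j\gamma_k}(\mathbf B^\top z^1)_k\qquad\text{and}\qquad-(z^2)^\top\mathbf a'\mathbf M\mathbf az^1,
$$

up to $O(\|\nabla a\|_P\|a'\|_P+\|a\|_P\|\nabla a'\|_P)$. Both expressions are symmetric in $a$ and $a'$. The matrix $W(0)=\frac{\mu^2}4\operatorname{Re}\tilde Y(0)-\eta\xi\operatorname{Im}\tilde Y'(0)$ is real, so (16) follows.

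*Step 4: conclusion.* Normalize $\|a\|_P=1$ and set $r=\langle a,W(s)a\rangle_P$. Then (14) gives

$$
s(C_{dc}s+K_p+r)=-\eta\langle a,Ja\rangle_P .
$$

For large $c_0$ we have $|r|\le K_p/2$, hence $|s|\le2\eta X/K_p$. Taking real parts and using (13), (15) and (16),

$$
\eta X^2\lesssim C_{dc}|s|^2+|s|\,|\operatorname{Im}r|\lesssim C_{dc}|s|^2+(1+\eta)|s|(X+|s|)\lesssim\eta X^2/c_0 .
$$

For large $c_0$ this forces $X=0$, and so $s=0$.

By Lemma IV.1 and $p_A>0$, the form $\mathcal A$ is nondegenerate on $V\times V$. Normalize $p_A=1$. By (6), $S=\kappa\sum_kp_k(1+O(\delta))>0$. Lemma III.2 shows that the zero eigenvalue is simple. ∎

**Proposition IV.3 (No load).** *Under (3), the no-load state of every connected network is stable, without a degree bound.*

*Proof.* At no load, $w=j\mathbb 1$ and (12) has no error term. Hence the symmetric matrix $J=\xi(\operatorname{Im}Y_0(0)\,\mathrm{Id}-\operatorname{Im}Y(0))$ is positive semidefinite.

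Suppose that (14) holds with $s\ne0$, $\operatorname{Re}s\ge0$ and $|a|=1$. Multiply it by $a^*/s$. By (2), the real part of the result is at least $K_p-\xi\eta T/R>0$, a contradiction. The zero eigenvalue is simple by (6), (8) and Lemma III.2. ∎

### C. Conditions on the line currents

**Theorem IV.4.** *There is $\delta_0>0$, depending only on the circuit data and $D$, such that under (11) a steady state is stable in each of the following cases:*

*(a) $\sum_e|I_e|^2\le\delta_0^2$;*

*(b) the network is a tree and $\max_e|I_e|\le\delta_0$.*

*Proof.* Fix a small $\delta$ for which Lemma IV.1 and Theorem IV.2 apply. Let $\mathcal T$ be the set of $t\in[0,1]$ such that $\mathcal A_t(\cdot,w)=0$ for some $\delta$-flat $w$. It suffices to show that $1\in\mathcal T$.

The set $\mathcal T$ contains $0$. It is closed, by compactness after normalizing $p_A=1$. Near any $t\in\mathcal T$, Lemma IV.1 and (9) show that $\mathcal A_t$ has corank one, so $w$ varies continuously. We show that $\max_k|\lambda|_k\lesssim\delta_0$ on $\mathcal T$. For $\delta_0\ll\delta$, the set $\mathcal T$ is then also open, which completes the proof.

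(a) Test with $x=(\lambda^\rho-j)/p$. On an edge $e=kl$, with $p_e=\sqrt{p_kp_l}$,

$$
w_e=p_e\bigl(\lambda_e+O(|\lambda|_k^2)\bigr),\qquad x_e=p_e^{-1}\bigl(\lambda_e+O(|\lambda|_k^2)\bigr).
$$

Also $x_k^\rho w_k^\rho=(\lambda_k^\rho)^2$. Therefore $\mathcal A_0(x,w)=\mathcal A_0(\lambda,\lambda)+O(\delta)\|\lambda\|^2$. By (9), $|\mathcal E(x,w)|\lesssim\|\zeta\|\,\|\lambda\|$. Thus $\mathcal A_t(x,w)=0$ gives $\|\lambda\|\lesssim\|\zeta\|\lesssim\delta_0$.

(b) Test with $j$ times the indicator of one side of an edge $e=kl$. This gives

$$
b_ew_e^\theta-g_ew_e^\rho=O(\delta_0p_k).\tag{17}
$$

Next test with the real unit vector at $k$ and substitute (17):

$$
\sum_{e=kl}\frac{|y_e|^2}{b_e}(w_k^\rho-w_l^\rho)+\frac{w_k^\rho}{X_o}=O(\delta_0p_k).
$$

Divide by $p_k$ at a bus where $|\lambda_k^\rho|$ is maximal. This gives $(X_o^{-1}-O(\delta))|\lambda_k^\rho|\lesssim\delta_0$. Then (17) gives $|\lambda_e^\theta|\lesssim\delta_0$ on every edge. ∎

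## V. LOSS OF SYNCHRONIZATION AT LIGHT LOAD

We now assume that the catalogue contains two R/X ratios, and label two line types so that

$$
\Delta:=g_1/b_1-g_2/b_2>0 .
$$

The construction has three parts. A long *feeder* carries small currents, arranged so that power passing through it has a fixed positive marginal loss. A passive *amplifier* turns one unit of injected power into many units circulating through the feeder, so that the marginal loss at its input exceeds one. A *reservoir* places most of the converters behind that input.

### A. Passive amplification

Consider connected weighted networks of the two line types, with unit ratings and three distinct buses $A,B,O$, where $A$ and $B$ are not adjacent. Define the potential $\varphi$ by

$$
\varphi_A=0,\qquad\varphi_B=1,\qquad\sum_{e=kl}m_ey_e\varphi_{kl}=0\quad(k\ne A,B).
$$

It exists and is unique because $b_e>0$.

**Lemma V.1.** *For every $M$, some such network has $\operatorname{Re}\varphi_O\ge M$ and $|\operatorname{Im}\varphi_O|\le\operatorname{Re}\varphi_O/M$.*

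*Proof.* Let $\Gamma$ be the closure of the set of attainable values $\varphi_O$. Exchanging $A$ and $B$ shows that $\Gamma$ is invariant under $z\mapsto1-z$.

The set $\Gamma$ is also closed under products. Attach the terminals $A,B$ of a second network to the buses $A,O$ of a first one, and multiply all multiplicities of the first by an integer tending to infinity. The output of the second network tends to the product of the two values.

A divider of two lines gives the nonreal number $z=y_1/(y_1+y_2)\in\Gamma$. Some power $z^k$ has negative real part, so $1-z^k\in\Gamma$ has modulus greater than one. Among its powers are numbers of arbitrarily large modulus with argument arbitrarily close to zero. ∎

### B. Unstable steady states

**Theorem V.2 (Light-load instability).** *Let Assumption 1 hold, and let the catalogue contain two R/X ratios. There are $D_0,c_1,n_0$, depending only on the circuit data, with the following property. For every $n\ge n_0$, some ordinary connected network with at most $n$ buses and degree at most $D_0$ has a steady state with*

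$$
|I_e|,\quad|v_k-E|,\quad|u_k-u^\circ|\ \le\ c_1n^{-1/2}\qquad\text{for all }e,k,
$$

*whose Jacobian has a positive real eigenvalue for all gains satisfying (3).*

*Proof.* We use parameters $h,\tau,M,\Lambda,N$, fixed in this order, and a length $\ell\to\infty$. Both $h$ and $\ell$ are powers of two. Implied constants depend only on the circuit data unless stated otherwise. The symbol $o(1)$ refers to $\ell\to\infty$ with the five parameters fixed. It is uniform in the gains and in the quantities $H$ and $t$ below.

*Step 1: the network.* It is the weighted network with the following parts.

- The *amplifier* is the network of Lemma V.1 with all multiplicities multiplied by $\Lambda$. Put $\alpha=\operatorname{Re}\varphi_O\ge M$.
- The *feeder* is a path from $B$ to $A$. Its interior ratings rise as $N,2N,\dots,\ell N$, stay at $\ell N$ along a middle section of $\ell$ branches, and fall back to $N$ in the same way.
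- The *reservoir* is a path attached to $O$, with ratings $2,4,\dots,2^H$.

Outside the amplifier, $m_e$ is the larger rating at the ends of $e$. The middle section consists of alternating blocks of $h$ branches of type 1 and $h$ branches of type 2. The other feeder and reservoir branches have type 1.

Buses outside the amplifier have degree at most 3. The maximal degree $D_0$ is therefore independent of $\ell$ and $H$.

Let $\|\cdot\|_f$ be the part of $\|\cdot\|$ carried by the branches and interior buses of the feeder. The sum of $1/m_e$ is at most $5/N$ on the feeder. It is at most $1$ on the reservoir and, for large $\Lambda$, on the amplifier. By the Cauchy–Schwarz inequality, every $\psi\in V$ satisfies

$$
\max_k|\psi_k|\lesssim\|\psi\|,\qquad |\psi_k|\lesssim N^{-1/2}\|\psi\|_f\quad\text{on the feeder, including }A,B.\tag{18}
$$

*Step 2: the steady states.* Orient the feeder from $B$ to $A$. For $t\in[0,\tau]$, set $\theta_e=t/\ell$ on the type 1 branches of the middle section and $\theta_e=-t/\ell$ on its type 2 branches. Set $\theta=0$ at both ends of the middle section and outside it. Then $|\theta_k|\le h\tau/\ell$.

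It remains to solve $\rho_k=\Psi(\sigma_k,0)$, since $\hat u_k=\Phi(\sigma_k,0)$ then defines the input. By (4) and (5), this equation reads

$$
(1+\mathcal L)\rho=a+r(\zeta),\tag{19}
$$

where

$$
(\mathcal L\rho)_k=\sum_{e=kl}\frac{m_e}{n_k}\operatorname{Re}(Zy_e)\rho_{kl},\qquad a_k=\sum_{e=kl}\frac{m_e}{n_k}\operatorname{Im}(Zy_e)\theta_{kl}.
$$

The remainder $r_k$ is smooth and of order $|\zeta|_k^2$, with a constant depending on the degree.

By Assumption 1, $\mathcal L$ is a Laplacian with positive weights. Hence $(1+\mathcal L)^{-1}$ has norm at most one, both in the maximum norm and in $|\rho|_2=(\sum_kn_k\rho_k^2)^{1/2}$. The source $a$ is $O(\tau/\ell)$ and is supported on the $\ell/h+1$ block ends, so $|a|_2\lesssim\tau\sqrt{N/h}$.

For large $\ell$, the contraction principle gives a solution with $\max_k|\rho_k|\lesssim\tau/\ell$. It is continuous in $t$ and vanishes at $t=0$. Moreover, $\sum_em_e\theta_e^2=Nt^2$, so $|r|_2=o(1)(1+|\rho|_2)$. In the linear part of (4), the contribution of $\theta$ is also supported on the block ends. For large $\ell$ we obtain

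$$
\max_k|\zeta|_k\lesssim\frac\tau\ell,\qquad|\rho|_2+|\sigma|_2\lesssim\tau\sqrt{N/h},\qquad\|\zeta\|_f\lesssim\tau\sqrt N.\tag{20}
$$

Outside the interior of the feeder,

$$
\sum_kn_k|\zeta|_k^2=o(1).\tag{21}
$$

For the amplifier this follows from its fixed size. For the reservoir, multiply (19) by $n_k\rho_k$ and sum over its buses. There $a=0$ and $\theta=0$, the boundary term at $O$ is $O(\ell^{-2})$, and the cubic remainder is absorbed by the left side.

*Step 3: the price vector.* By (9), (18), (20) and (21), for $\psi\in V$,

$$
\begin{aligned}
|\mathcal E(x,\psi)|&\lesssim\tau\|x\|_f\|\psi\|_f+o(1)\|x\|\,\|\psi\|,\\
|\mathcal E(x,j\mathbb 1)|&\lesssim\tau\sqrt N\|x\|_f+o(1)\|x\|.
\end{aligned}\tag{22}
$$

For small $\tau$ and large $\ell$, the form $\mathcal A$ is thus coercive on $V$ for all $t\in[0,\tau]$. The price vector is

$$
w=j\mathbb 1+\psi,\qquad\psi\in V,\qquad\|\psi\|\lesssim\tau\sqrt N.\tag{23}
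$$

*Step 4: the no-load response to the reservoir.* Let $\operatorname{av}$ denote the rating-weighted average over the reservoir. Define $x\in V$ by

$$
\mathcal A_0(x,\psi')=\operatorname{av}\psi'^{\,\theta}\qquad\text{for all }\psi'\in V .
$$

By (18), $\|x\|\lesssim1$.

Regard $m_ey_ex_{kl}$ as the current from $k$ to $l$, and let $\mathcal I_k$ be the total current leaving $k$. By (8), $\operatorname{Im}\mathcal I_k=n_kx_k^\rho/X_o$. The real parts $\operatorname{Re}\mathcal I_k$ sum to $1$ over the reservoir, equal $-1$ at $A$, and vanish elsewhere. The current $I_O$ from the reservoir into $O$ therefore satisfies $\operatorname{Re}I_O=1$ and $|I_O|\lesssim1$.

Let $I_A,I_B$ be the currents from $A,B$ into the feeder. Let $y_{AB}$ be the admittance between $A$ and $B$ of the unscaled amplifier. Reciprocity and current balance in the amplifier give

$$
\varphi_OI_O-I_B+\sum_k\varphi_k\mathcal I_k=\Lambda y_{AB}(x_B-x_A),\qquad I_A+I_B=I_O+\sum_k\mathcal I_k,
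$$

with sums over the amplifier buses.

On these buses $x_k^\rho=O(\Lambda^{-1/2}+N^{-1/2})$, with a constant depending on the unscaled amplifier. By (18), $x_B-x_A=O(N^{-1/2})$. Recall that $\varphi_A=0$. Choosing $\Lambda$ and then $N$ large, independently of $\ell$ and $H$, we get $|I_B-\varphi_OI_O|\le1$ and $|I_A+I_B|\lesssim1$. For large $M$, Lemma V.1 now gives

$$
f:=\operatorname{Re}I_B\ge\alpha/2,\qquad|I_A|+|I_B|\lesssim\alpha .
$$

The real part of the current is conserved along the feeder, so on each of its branches

$$
m_e(b_ex_e^\theta+g_ex_e^\rho)=f.\tag{24}
$$

Multiply the current entering the feeder branches at each bus by $\bar x_k$, sum, and take imaginary parts. This gives $\|x\|_f^2\lesssim|x_A||I_A|+|x_B||I_B|$. By (18),

$$
\|x\|_f\lesssim\alpha N^{-1/2}.\tag{25}
$$

*Step 5: the marginal loss.* Let $t=\tau$. The number $\mathcal E(x,j\mathbb 1)=\mathcal A(x,j\mathbb 1)$ is the derivative in the direction $x$ of

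$$
\sum_kn_k\Phi(\sigma_k,0)=\sum_{e=kl}m_eg_e|e^{\zeta_k}-e^{\zeta_l}|^2+\sum_kn_k\bigl(\Phi(\sigma_k,0)-\operatorname{Re}\sigma_k\bigr).
$$

The derivative of the first sum is $2\sum_em_eg_e(\theta_ex_e^\theta+\rho_ex_e^\rho)+o(1)$. The terms in the derivative of the second sum are of order $n_k|\sigma_k|\,|x|_k$. By (20), (21) and (25), these terms and those containing $\rho_e$ add up to $O(\alpha\tau h^{-1/2})+o(1)$.

For the remaining terms, (24) gives

$$
2\sum_em_eg_e\theta_ex_e^\theta=2f\sum_e\frac{g_e}{b_e}\theta_e-2\sum_em_e\frac{g_e^2}{b_e}\theta_ex_e^\rho .
$$

The first term on the right equals $f\tau\Delta$. The second telescopes within each block, and is bounded by a constant times

$$
N\tau\sum_{\text{block ends}}|x_k^\rho|\lesssim\tau\sqrt{N/h}\,\|x\|_f\lesssim\alpha\tau h^{-1/2}.
$$

By (22), (23) and (25), $\mathcal E(x,\psi)=O(\alpha\tau^2)+o(1)$. Since $\mathcal A(x,w)=0$,

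$$
\operatorname{av}w^\theta=1-\mathcal E(x,j\mathbb 1)-\mathcal E(x,\psi)\le1-\alpha\tau\Bigl(\frac\Delta2-O(h^{-1/2}+\tau)\Bigr)+o(1).
$$

Fix $h$ and $\tau$ so that the bracket is at least $\Delta/4$. Fix $M\ge12/(\tau\Delta)$ large enough for Step 4, and then $\Lambda$ and $N$ as in that step. For large $\ell$ we obtain $\operatorname{av}w^\theta\le-1$.

*Step 6: the eigenvalue.* From here on, constants may depend on the five fixed parameters. By (18) and (23), $w$ is bounded. The total rating outside the reservoir is $O(\ell^2)$.

Choose $H$ so that $2^H$ is a sufficiently large fixed multiple of $\ell^2$. Then $\bar n=\sum_kn_k$ is of order $\ell^2$, and $\sum_kn_kw_k^\theta\le-\bar n/2$. Also $\sum_kn_k|w_k^\rho|\le\sqrt{\bar n}\,\|\psi\|=o(\bar n)$. By (6) and (20),

$$
S\le\kappa\bar n\bigl(-\tfrac12+o(1)\bigr)<0\qquad\text{at }t=\tau,
$$

for large $\ell$ and all gains satisfying (3). At $t=0$ we have $S=\kappa\bar n>0$.

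By Lemma III.2, $\chi'(0)$ has opposite signs at $t=0$ and $t=\tau$. It is positive at $t=0$, by Proposition IV.3 and Lemma II.1. Hence, at $t=\tau$, the monic polynomial $\chi$ is negative just to the right of zero and has a positive real root.

Lemma II.1 transfers this eigenvalue to an ordinary network with $O(\ell^2)$ buses. Its currents, voltage deviations and input deviations are $O(1/\ell)$. Take the largest power of two $\ell$ for which the size bound is at most $n$. ∎

## VI. THE LOADING MARGIN

### A. Main result

For fixed gains, let $\varepsilon_D(n)$ be the supremum of the numbers $\varepsilon$ with the following property: on every connected network with at most $n$ buses and degree at most $D$, every steady state with $\max_e|I_e|\le\varepsilon$ is stable.

**Theorem VI.1 (Inverse square root law).** *Let Assumption 1 hold, let the catalogue contain two R/X ratios, and let $D\ge D_0$. For all gains satisfying (11) and all $n\ge n_0$,*

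$$
\delta_0\sqrt{2/D}\;n^{-1/2}\ \le\ \varepsilon_D(n)\ \le\ c_1\,n^{-1/2}.
$$

*If the networks are restricted to trees, the margin is at least $\delta_0$ for every $n$.*

*Proof.* A network has at most $nD/2$ lines, so Theorem IV.4(a) gives the lower bound. Condition (11) implies (3), so Theorem V.2 gives the upper bound. The last claim is Theorem IV.4(b). ∎

The construction uses only the terminal characteristic of the converter, so it applies to other controls.

**Corollary VI.2.** *Replace the converter in (1) by any smooth, finite-dimensional, rotationally invariant model with current input, voltage output and a scalar set-point. Suppose that near no load, its synchronous states with frequency offset $\beta$ reduce by a nonsingular elimination to a characteristic of the form (5), after a fixed scaling and rotation of the current. Suppose also that $\partial_\beta\Phi(0,0)\neq0$, that the resulting $Z$ and $y_e$ satisfy Assumption 1, and that the catalogue contains two R/X ratios.*

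*Then, for all large $n$, there is a network with at most $n$ buses and degree bounded independently of $n$ on which either the no-load state, or a steady state with line currents $O(n^{-1/2})$, has a positive real eigenvalue.*

*Proof.* By smoothness, (6) holds with $\kappa\ne0$. Lemmas II.1 and III.2 and the proof of Theorem V.2 then show that $\chi'(0)$ has opposite signs at $t=0$ and $t=\tau$. It is therefore negative at one of them. ∎

For example, a voltage source under standard $P$–$f$ and $Q$–$V$ droop, with voltage droop gain $m_q>0$, has $Z=jm_q$ and $y_e=1/Z_e$ in per unit. It meets the hypotheses on the converter for all RL lines.

### B. Interpretation of the results

For the converter of [1, Table I] at 50 Hz, $\arg d\approx0.9^\circ$ and $\arg Z_R\approx38.1^\circ$. Assumption 1 then holds for every RL line. The tabulated gains satisfy (3) whenever $L_e/R_e\le1$ s. Theorem V.2 thus applies to that converter once a second such line type, with a different ratio, is allowed.

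Theorem V.2 also limits decentralized certification. Consider a test that checks, at each bus, finitely many strict inequalities. Suppose they depend only on the topology and, continuously, on the steady state within a fixed number of hops. There are finitely many such neighborhoods of degree at most $D_0$. If the test accepts all no-load states of that degree, it therefore accepts our unstable states for large $n$. Under (3), no such test is a sufficient condition for stability with mixed lines.

Theorem IV.2 identifies the missing information. Under (11), a local test becomes sufficient once each bus also knows its own price and those of its neighbors.

These are worst-case results for islanded networks. We have not estimated $D_0$ and $n_0$, which the construction makes large, and we give no lower bound on the unstable eigenvalue. For meshed networks with a single R/X ratio, we prove only the lower bound in Theorem VI.1.

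## VII. CONCLUSIONS

Under a phase condition on the impedances, strong DC-side damping and a sufficiently large fixed degree bound, the guaranteed loading margin of matching-controlled networks with mixed R/X ratios is of order $n^{-1/2}$. On trees it does not decay. In the unstable networks, marginal losses reverse the sign of the network's frequency response, and more damping does not remove the instability. Open questions include the smallest degree at which this occurs and the margin of planar grids.

## REFERENCES

[1] T. Jouini and Z. Sun, "Steady state characterization and frequency synchronization of a multi-converter power system on high-order manifold," arXiv:2007.14064, 2020.

[2] C. Arghir, T. Jouini, and F. Dörfler, "Grid-forming control for power converters based on matching of synchronous machines," *Automatica*, vol. 95, 2018.

[3] S. J. Skar, "Stability of multi-machine power systems with nontrivial transfer conductances," *SIAM J. Appl. Math.*, vol. 39, 1980.

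[4] A. Gholami and X. A. Sun, "A fast certificate for power system small-signal stability," in *Proc. IEEE Conf. Decision and Control*, 2020.

[5] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832, 2024.

[6] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

[7] Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, "Decentralized stability certificates in IBR-dominated grids: The role of the network state," arXiv:2607.01643, 2026.

[8] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part II: Unstable subsystems," arXiv:2609.07331, 2026.

[9] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proc. IRE*, vol. 39, 1951.

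[10] H. Zhang, F. L. Lewis, and Z. Qu, "Lyapunov, adaptive, and optimal design techniques for cooperative systems on directed communication graphs," *IEEE Trans. Ind. Electron.*, vol. 59, 2012.

[11] V. I. Bogachev and M. Röckner, "Regularity of invariant measures on finite and infinite dimensional spaces and applications," *J. Funct. Anal.*, vol. 133, 1995.
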